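\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\cd}{\mathcal{D}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\vomega}{{\boldsymbol{\omega}}}
\newcommand{\vtheta}{{\boldsymbol{\theta}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\inner}[1]{{\left\langle #1 \right\rangle}}
\newcommand{\coef}{\mathrm{co}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Err}{\mathrm{Err}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{algorithm}[theorem]{Algorithm}
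\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof that Deep Networks Learn Deep Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Daniely showed that layerwise training of a residual network efficiently learns any target whose labels form a hierarchy, in which each label is a low-degree polynomial threshold function of the input or of lower labels. We give a short, self-contained proof, for the same network, initialization scheme, loss and algorithm.

The longest part of the original proof analyzes the kernel space of a random neuron. We replace it by one identity, obtained by differentiating a Gaussian density with respect to its mean, and one use of Bernstein's inequality. The training process is then handled by a single induction. The shorter proof also gives a better bound: for thresholds of degree at least three, the required width drops to the square root of the original one, up to logarithmic factors.
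\end{abstract}

\tableofcontents

\section{Introduction}

Few classes of deep functions are known to be learnable by training a neural network. One of them is the class of \emph{hierarchical models} of Daniely \cite{daniely2026}. Here every example is annotated with $n$ binary labels, which are arranged in levels $L_1\subseteq\dots\subseteq L_r=[n]$ that the learner does not know. A label in $L_1$ is the sign of a low-degree polynomial in the input, and a label in $L_i$ is the sign of a low-degree polynomial in the labels of $L_{i-1}$. The main theorem of \cite{daniely2026} says that a residual network of polynomial size, trained one layer at a time, learns every such model from polynomially many examples.

The mechanism found in \cite{daniely2026} is easy to describe. A trained layer predicts each label about as well as a low-degree polynomial in the previous predictions. Hence, once the labels of $L_{i-1}$ are predicted confidently, the next layer finds the signs of the labels in $L_i$. Each further layer does about as well as applying the cubic $(3u-u^3)/2$ to these predictions. This pushes them towards $\pm1$ and prepares the next level.

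Most of the work goes into showing that random neurons approximate polynomials. The original proof introduces kernel spaces and random features schemes, proves a dilation formula for Hermite polynomials, expands the kernel of a neuron into a series, realizes it by an embedding into an infinite sum of tensor spaces, and estimates the dilated Hermite coefficients of the activation \cite[Sections 7.4, 7.5 and 9]{daniely2026}.

We show that none of these steps is needed. For a homogeneous polynomial $P$ there is an explicit polynomial $H_P$ such that, for a standard Gaussian vector $\vomega$,
\[
\E\left[H_P(\vomega)\,\sigma(\inner{\vomega,\bu})\right]=\kappa(\|\bu\|)\,P(\bu),
\]
where $\kappa$ is a one-dimensional integral. The proof takes a few lines (Lemma \ref{lem:shift}). We only need to know that $\kappa$ is nonzero at $1$ and Lipschitz nearby, and the latter is immediate because $\sigma$ is Lipschitz. So the output weights can simply be written down: a neuron with incoming weights $\vomega$ gets a weight proportional to a truncation of $H_P(\vomega)$. We also shorten the analysis of training, by fixing in advance which polynomial each layer imitates and following one inequality through the layers. The whole proof is in Sections \ref{sec:proof}, \ref{sec:gen} and \ref{sec:neurons}.

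Our theorem implies the original bounds in every case covered by the original proof. The statement in \cite{daniely2026} leaves implicit two conditions that its proof uses: the input dimension is at most $n$, and the degree bound is at least three. Section \ref{sec:main} says exactly what we do and do not obtain without them.

\paragraph{Related Work}
The closest work is \cite{daniely2026}, and we know of no other proof of its main theorem. We take from it the strategy described above, including the cubic and its contraction property, the splitting of the objective over labels, and parameter counting. The ideas of making the bias dominant, using it to homogenize polynomials, and truncating the output weights are also there.

Approximation by random features goes back to \cite{rahimi2007}, and its connection to the Hermite expansion of the activation is developed in \cite{daniely2016}. Explicit output weights built from orthogonal polynomials appear in \cite{allenzhu2019} (Hermite polynomials, for ReLU networks) and \cite{yehudai2019} (Legendre polynomials, for analytic activations). The identity above is a case of the classical higher-order Stein identity; see \cite{janzamin2014} for its use in learning. Truncation followed by Bernstein's inequality is the standard analysis of the truncated mean \cite[Lemma 1]{bubeck2013}. Using it in place of Hoeffding's inequality is what improves the width. Our contribution is the observation that these classical tools suffice for the theorem.

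Layerwise training has been analyzed in other settings as well. In \cite{huang2018} the training error of a residual network decays geometrically under a weak learning assumption, and in \cite{ren2026} random hierarchy models are learned without intermediate labels.

\section{Notation and Preliminaries}

Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $(\x|\z)$ is concatenation. Scalar functions act on vectors coordinatewise. For a polynomial $p(\z)=\sum_\alpha p_\alpha\z^\alpha$ we put $\|p\|_\coef=(\sum_\alpha p_\alpha^2)^{1/2}$, and we write $p(\partial_\vtheta)$ for the differential operator $\sum_\alpha p_\alpha\partial_\vtheta^\alpha$. Throughout, $X\sim\cn(0,1)$.

We fix an integer $K\ge1$ and a bounded, Lipschitz, non-constant activation $\sigma:\reals\to\reals$. Let $C_\sigma\ge1$ bound both $|\sigma|$ and its Lipschitz constant. Constants in $O(\cdot)$ may depend on $\sigma$ and $K$. The notation $\tilde O(\cdot)$ also hides logarithms of the parameters. As in the counting argument of \cite{daniely2026}, these include the optimization accuracy.

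\subsection{Hermite Polynomials}
The polynomials $H_s(x)=\partial_t^s\, e^{tx-t^2/2}\big|_{t=0}$, for $s\ge0$, form a complete orthogonal system for the standard Gaussian measure \cite[Chapter 6]{andrews1999}. Since $\sigma$ is continuous and is not a polynomial, we get the following.

\begin{fact}\label{fact:hermite}
$\E[H_s(X)\sigma(X)]\ne0$ for infinitely many $s$.
\end{fact}

\subsection{Concentration of Measure}
\begin{fact}[Bernstein; see {\cite[Chapter 2]{boucheron2013}}]\label{fact:bernstein}
If $Y_1,\dots,Y_q$ are i.i.d.\ with $|Y_i|\le U$ and $\E Y_i^2\le V$, then for $\epsilon>0$,
\[
\Pr\left(\left|\frac1q\sum_{i=1}^qY_i-\E Y_1\right|>\epsilon\right)\le2\exp\left(-\frac{q\epsilon^2}{2V+4U\epsilon/3}\right).
\]
\end{fact}

\section{The Hierarchical Model}

We work in the general setting of \cite{daniely2026}, which covers sequences and images. Let $\cx\subseteq[-1,1]^d$ and let $G$ be a finite set of \emph{locations}. An instance is a tuple $\vec\x=(\x_g)_{g\in G}\in\cx^G$. The target $\f^*$ assigns to it a sign $f^*_{j,g}(\vec\x)\in\{\pm1\}$ for every label $j\in[n]$ and location $g\in G$. Each location $g$ has $w$ neighbors $e_1(g),\dots,e_w(g)$, with $e_1(g)=g$. For any tuple of vectors indexed by $G$ we write
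\[
E_g(\vec\x)=(\x_{e_1(g)}|\dots|\x_{e_w(g)}).
\]
Ordinary multi-label learning is the case $w=|G|=1$.

\begin{definition}[hierarchy]\label{def:hier}
Let $M>0$, $B\ge1$ and $0<\xi\le1$. Let $L_1\subseteq\dots\subseteq L_r=[n]$, and call the least $i$ with $j\in L_i$ the \emph{level} of $j$. These sets form an \emph{$(r,K,M,B,\xi)$-hierarchy} for $\f^*$ if every label $j$ has a polynomial $p_j$ of degree at most $K$, with $\|p_j\|_\coef\le M$, such that for all $\vec\x\in\cx^G$ and $g\in G$ the inequality
\[
1\le f^*_{j,g}(\vec\x)\,p_j(\z)\le B
\]
holds for the following $\z$.
\begin{itemize}
\item If $j$ has level $1$, for $\z=E_g(\vec\x)$.
\item If $j$ has level $i\ge2$, for every $\z\in[-1,1]^{wn}$ that is within $\xi$ of $E_g(\f^*(\vec\x))$ in each coordinate belonging to a label of $L_{i-1}$.
\end{itemize}
\end{definition}

Every hierarchy in the sense of \cite[Definition 3.7]{daniely2026} satisfies this definition with the same parameters.

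The learner receives a sample $S$ of $m$ independent instances $\vec\x^1,\dots,\vec\x^m$ from a distribution $\cd$, together with all their labels. The \emph{margins} of a real-valued predictor $\hat\f$ on $\vec\x$ are the numbers $f^*_{j,g}(\vec\x)\hat f_{j,g}(\vec\x)$. Its error $\Err_\cd(\hat\f)$ is the probability that at least one of its margins on $\vec\x\sim\cd$ is not positive.

\section{Algorithm and Main Result}\label{sec:main}

We recall the network and the algorithm of \cite{daniely2026}. A random pair $(W,\bb)\in\reals^{q\times\nu}\times\reals^q$ is \emph{$\beta$-Xavier} if its entries are independent centered Gaussians, of variance $(1-\beta^2)/\nu$ in $W$ and $\beta^2$ in $\bb$. On input $\vec\x$, the network computes at each location $g$ the following vectors in $\reals^n$:
\begin{align*}
\Gamma^1_g&=W^1_2\,\sigma(W^1_1E_g(\vec\x)+\bb^1),\\
\Gamma^k_g&=\Gamma^{k-1}_g+W^k_2\,\sigma(W^k_1E_g(\Gamma^{k-1})+\bb^k)\qquad(2\le k\le D-1).
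\end{align*}
Its output at $g$ is $W^D\Gamma^{D-1}_g$, where $W^D$ is a fixed orthogonal matrix. The pairs $(W^k_1,\bb^k)$ have $q$ rows, are independent and $\beta$-Xavier, and are never trained. The matrices $W^k_2\in\reals^{n\times q}$ start at zero.

The loss of a margin $u$ is
\[
\ell(u)=\ell_{1/(2B)}(u)+\frac{1}{4m|G|}\,\ell_{1-\xi/2}(u),
\qquad\text{where}\qquad
\ell_\eta(u)=\begin{cases}\max(0,1-u/\eta)&0\le u\le1,\\ \infty&\text{otherwise.}\end{cases}
\]
Thus $\ell$ is convex, non-increasing on $(-\infty,1]$, and zero on $[1-\xi/2,1]$. The empirical loss is
\[
\ell_S(\hat\f)=\sum_{j=1}^n\frac1{m|G|}\sum_{t=1}^m\sum_{g\in G}\ell\left(f^*_{j,g}(\vec\x^t)\hat f_{j,g}(\vec\x^t)\right).
\]

\begin{algorithm}\label{alg:main}
For $k=1,\dots,D-1$, keep all other weights fixed and set $W^k_2$ to a minimizer of $\ell_S+\frac{\epsilon_\opt}2\|W^k_2\|_F^2$, up to an additive error of $\epsilon_\opt/2$.
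\end{algorithm}

The objective of each step is $\epsilon_\opt$-strongly convex. Hence stopping at a (sub)gradient of norm at most $\epsilon_\opt$, as in \cite{daniely2026}, gives such a minimizer. During step $k$ the later residual layers are the identity, and their random weights play no role.

\begin{theorem}[Main]\label{thm:main}
There are constants $0<c\le1$ and $C>0$, depending only on $\sigma$ and $K$, with the following property. Let $\f^*$ have an $(r,K,M,B,\xi)$-hierarchy, put $\gamma=\frac1{32}\min\left(\frac1B,\xi\right)$ and $N=w\max(n,d)$, and suppose that
\begin{itemize}
\item $D>r\cdot\left(\left\lceil\frac{\ln(8m|G|/\xi)}{\gamma}\right\rceil+1\right)$,
\item $0<\epsilon_\opt\le\frac{(1-e^{-\gamma})\xi}{16m^2|G|^2}$.
\end{itemize}
Then for $\beta=\sqrt{1-c\gamma}$ and any
\begin{equation}\label{eq:width}
q\ge C\left(\frac{(M+1)^2N^K}{\gamma^{K+2}}+\frac{N^3}{\gamma^5}\right)\ln\left(4nDm^2|G|\right),
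\end{equation}
the output $\hat\f$ of Algorithm \ref{alg:main} satisfies
\begin{equation}\label{eq:error}
\E\,\Err_\cd(\hat\f)=O\left(\frac{D^2nq}{m}\ln\frac{Dnqw}{\epsilon_\opt}\right).
\end{equation}
\end{theorem}

\paragraph{Comparison with the original statement}
Under the same two assumptions, \cite[Theorem 4.3]{daniely2026} asserts the bounds
\begin{equation}\label{eq:original}
q=\tilde O\left(\frac{(M+1)^4(wn)^{2K}}{\gamma^{2K+4}}\right),\qquad
\E\,\Err_\cd(\hat\f)=\tilde O\left(\frac{D^2(M+1)^4(wn)^{2K+1}}{\gamma^{2K+4}\,m}\right).
\end{equation}
Its proof uses $d\le n$, since it treats the first layer as having $wn$ inputs. It also uses $K\ge3$, since \cite[Lemma 5.5]{daniely2026} applies an approximation lemma for degree $K$ to the cubic. Some restriction on $d$ is necessary for \eqref{eq:original} to be true (Example \ref{ex:d}). So let $d\le n$, which gives $N=wn$, and take the least $q$ allowed by \eqref{eq:width}.
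\begin{itemize}
\item For $K\ge3$, our $q$ is the square root of the width in \eqref{eq:original}, up to logarithms. Both bounds in \eqref{eq:original} follow.
\item For $K=2$, both bounds still follow, as $N^3/\gamma^5\le N^4/\gamma^8$.
\item For $K=1$, they follow when $wn\le(M+1)^4/\gamma$. For larger $wn$ we do not prove \eqref{eq:original}, and neither does the original argument. That argument needs width $(wn)^6/\gamma^{10}$ for the cubic, where we need $(wn)^3/\gamma^5$.
\end{itemize}

\section{Proof of Theorem \ref{thm:main}: One Induction over the Layers}\label{sec:proof}

We will show that the algorithm fits the sample with a constant margin.

\begin{theorem}[Margins on the sample]\label{thm:margin}
In the setting of Theorem \ref{thm:main}, fix any sample labeled by $\f^*$. With probability at least $1-1/m$, all margins of the trained network on the sample are at least $1/4$.
\end{theorem}

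Theorem \ref{thm:main} follows from this by a standard count of parameters, which we carry out in Section \ref{sec:gen}. The only property of random neurons that we need is the next lemma. It is proved in Section \ref{sec:neurons}, and it supplies the constants $c$ and $C$.

\begin{lemma}\label{lem:neurons}
There are $0<c\le1$ and $C>0$, depending only on $\sigma$ and $K$, such that the following holds for all $0<\gamma\le\frac12$, $0<\delta<1$ and $A>0$. Let $Z\subset[-1,1]^\nu$ be finite and nonempty. Let $p$ be a polynomial of degree at most $J\le\max(K,3)$, with $\|p\|_\coef\le A$ and $|p|\le1$ on $Z$. Let $(W,\bb)\in\reals^{q\times\nu}\times\reals^q$ be $\beta$-Xavier, where
\[
\beta=\sqrt{1-c\gamma}\qquad\text{and}\qquad q\ge\frac{CA^2\nu^J}{\gamma^{J+2}}\ln\frac{4|Z|}{\delta}.
\]
Then with probability at least $1-\delta$ there is $\bv\in\reals^q$ with $\|\bv\|\le1$ and
\[
\left|\inner{\bv,\sigma(W\z+\bb)}-p(\z)\right|\le\gamma\qquad\text{for all }\z\in Z.
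\]
\end{lemma}

Call a pair $a=(t,g)\in[m]\times G$ a \emph{site}, and let $\mu=m|G|$ be the number of sites. Let $\hat\f^k$ be the predictor after step $k$, with $\hat\f^0=0$. We abbreviate the labels, predictions, margins and losses by
\[
y_{j,a}=f^*_{j,g}(\vec\x^t),\qquad \hat f^k_{j,a}=\hat f^k_{j,g}(\vec\x^t),\qquad u^k_{j,a}=y_{j,a}\hat f^k_{j,a},\qquad \lambda^k_j=\frac1\mu\sum_a\ell(u^k_{j,a}).
\]
Put $\z^1_a=E_g(\vec\x^t)$, and $\z^k_a=E_g(\hat\f^{k-1}(\vec\x^t))$ for $k\ge2$. Since $\hat\f^k=W^D\Gamma^k$, step $k$ has the form
\begin{equation}\label{eq:update}
\hat f^k_{j,a}=\hat f^{k-1}_{j,a}+\inner{\bv_j,\sigma(\tilde W^k\z^k_a+\bb^k)}.
\end{equation}
Here $\bv_j$ is row $j$ of $W^DW^k_2$, $\tilde W^1=W^1_1$, and $\tilde W^k=W^k_1\,\mathrm{diag}(W^D,\dots,W^D)^\top$ for $k\ge2$. By rotation invariance, $(\tilde W^k,\bb^k)$ is $\beta$-Xavier. It is independent of the earlier steps.

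Comparing the outcome of step $k$ with the choice $W^k_2=0$ gives
\begin{equation}\label{eq:descent}
\ell_S(\hat\f^k)+\frac{\epsilon_\opt}2\|W^k_2\|_F^2\le\ell_S(\hat\f^{k-1})+\frac{\epsilon_\opt}2 .
\end{equation}
In particular the loss is always finite. Hence every $u^k_{j,a}$ lies in $[0,1]$, and every coordinate of $\z^k_a$ lies in $[-1,1]$.

We now decide which polynomial each layer should imitate. Let $T=\lceil\ln(8\mu/\xi)/\gamma\rceil$ and $\varphi(u)=(3u-u^3)/2$. The cubic $\varphi$ is odd and maps $[0,1]$ increasingly onto itself. For a label $j$ of level $i$, let $k_j=(i-1)(T+1)+1$ and
\[
p_{j,k}(\z)=\begin{cases}p_j(\z)/B&k=k_j,\\ \varphi(z_j)&k>k_j.\end{cases}
\]
Since $e_1(g)=g$, coordinate $j$ of $\z^k_a$ is $\hat f^{k-1}_{j,a}$ when $k\ge2$.

\begin{lemma}\label{lem:imitate}
Let $k_j\le k\le D-1$, and condition on steps $1,\dots,k-1$. Suppose that $u^*_a:=y_{j,a}\,p_{j,k}(\z^k_a)$ lies in $[0,1]$ for every site $a$. Then with probability at least $1-\frac1{nDm}$,
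\[
\lambda^k_j\le\frac1\mu\sum_a\ell(u^*_a-2\gamma)+\epsilon_\opt.
\]
\end{lemma}

\begin{proof}
Let $p(\z)=(1-\gamma)p_{j,k}(\z)-z_j$, omitting the term $z_j$ if $k=1$. Then
\[
y_{j,a}\,p(\z^k_a)=(1-\gamma)u^*_a-u^{k-1}_{j,a}\in[-1,1].
\]
If $k=k_j$ then $\deg p\le K$ and $\|p\|_\coef\le M+1$. Otherwise $\deg p\le3$ and $\|p\|_\coef\le1$. By \eqref{eq:width}, Lemma \ref{lem:neurons} applies to $p$ and the points $\z^k_a$, with $\delta=\frac1{nDm}$. Let $\bv$ be the vector it provides. Using $\bv$ in place of $\bv_j$ in \eqref{eq:update} gives at site $a$ a margin within $\gamma$ of $(1-\gamma)u^*_a$. This margin lies in $[u^*_a-2\gamma,1]$, so its loss is at most $\ell(u^*_a-2\gamma)$.

As $W^D$ is orthogonal, the objective of step $k$ equals $\sum_{j'}\left(\lambda^k_{j'}+\frac{\epsilon_\opt}2\|\bv_{j'}\|^2\right)$, and only its $j$-th term involves $\bv_j$. Replacing $\bv_j$ by $\bv$ can therefore decrease that term by at most $\epsilon_\opt/2$. Since $\|\bv\|\le1$, the lemma follows.
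\end{proof}

The cubic contracts the loss, even after paying the error of $2\gamma$. This is a variant of \cite[Claim 1]{daniely2026}.

\begin{lemma}\label{lem:cubic}
If $\frac1{4B}\le u\le1$ then $\ell(\varphi(u)-2\gamma)\le(1-\gamma)\ell(u)$.
\end{lemma}

\begin{proof}
We may assume $u\le1-\xi/2$, because lowering a larger $u$ to this value does not change the right side and cannot decrease the left side. Then $u\in[8\gamma,1-16\gamma]$. On this interval $\varphi(u)-u=u(1-u^2)/2$ is concave, and since $\gamma\le\frac1{32}$ it is at least $3\gamma$ at both endpoints. Hence $1\ge\varphi(u)-2\gamma\ge(1-\gamma)u+\gamma$. Monotonicity and convexity of $\ell$ give $\ell(\varphi(u)-2\gamma)\le(1-\gamma)\ell(u)+\gamma\ell(1)$, and $\ell(1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:margin}]
Let $\lambda_*=\frac{\xi}{16\mu^2}$. Our assumptions give $\epsilon_\opt\le\gamma\lambda_*$ and $(1-\gamma)^T\le\frac\xi{8\mu}$. By a union bound, with probability at least $1-1/m$ the conclusion of Lemma \ref{lem:imitate} holds for every pair $(j,k)$ that satisfies its hypothesis. On this event, we prove by induction on $k$ that
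\begin{equation}\label{eq:invariant}
\lambda^k_j\le\frac{(1-\gamma)^{k-k_j}}{4\mu}+\lambda_*\qquad\text{whenever }k_j\le k\le D-1.
\end{equation}
Since $\ell(u^k_{j,a})\le\mu\lambda^k_j$, inequality \eqref{eq:invariant} for a pair $(j,k)$ has two consequences at every site $a$.
\begin{itemize}
\item[(a)] We have $\ell_{1/(2B)}(u^k_{j,a})\le\frac12$, so $u^k_{j,a}\ge\frac1{4B}$.
\item[(b)] If $k\ge k_j+T$, then $\ell_{1-\xi/2}(u^k_{j,a})\le4\mu^2\lambda^k_j\le\frac\xi2$, so $u^k_{j,a}\ge(1-\frac\xi2)^2\ge\max\left(1-\xi,\frac14\right)$.
\end{itemize}

Suppose first that $k=k_j$. Every label $j'$ of lower level, if there is one, has $k-1\ge k_{j'}+T$. By (b), its predictions after step $k-1$ are within $\xi$ of the true labels. Definition \ref{def:hier} therefore gives $u^*_a\in[\frac1B,1]$ for all $a$. Thus $u^*_a-2\gamma$ lies in $[\frac1{2B},1]$, where $\ell\le\frac1{4\mu}$. Lemma \ref{lem:imitate} yields $\lambda^k_j\le\frac1{4\mu}+\epsilon_\opt$, which implies \eqref{eq:invariant}.

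Suppose next that $k>k_j$. Since $\varphi$ is odd, $u^*_a=\varphi(u^{k-1}_{j,a})\in[0,1]$. By (a) and Lemmas \ref{lem:imitate} and \ref{lem:cubic},
\[
\lambda^k_j\le(1-\gamma)\lambda^{k-1}_j+\gamma\lambda_*,
\]
which carries \eqref{eq:invariant} from $k-1$ to $k$.

Finally, $k_j+T\le r(T+1)\le D-1$ for every $j$. So the theorem follows from (b) with $k=D-1$.
\end{proof}

\section{Conclusion and Future Work}

The learnability of hierarchical models rests on two elementary facts: random neurons approximate low-degree polynomials with small output weights, and a cubic contracts the loss. The first has a direct proof that needs no description of the kernel. Our analysis shares the modeling assumptions of \cite{daniely2026}, namely full supervision, a special loss and layerwise training. Two features of the width \eqref{eq:width} deserve a comment, although the proof does not depend on what follows.

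The first is the term $N^3/\gamma^5$. A univariate polynomial that maps $[-1,1]$ into itself and pushes two points $\pm u$ towards $\pm1$ has at least three fixed points. So $\varphi$ cannot be replaced by a polynomial of lower degree. We leave open whether \eqref{eq:original} holds for $K=1$ when $wn$ is much larger than $(M+1)^4/\gamma$.

The second is the dependence on $d$, which cannot be removed.

\begin{example}\label{ex:d}
Let $n=w=|G|=1$, $\cx=\{\pm1\}\times[-1,1]^{d-1}$ and $f^*(x_1,\x')=x_1$. The polynomial $2x_1$ gives a $(1,K,2,2,\frac12)$-hierarchy. Let the coordinates be independent, with $x_1$ uniform and the others of density $\cos^2(\pi t/2)$. If $\beta=1$ the network ignores its input, so let $\beta<1$ and $d\ge2q+4$. Write $W^1_1=(\ba|Q)$, where $\ba$ is the first column, and let $\bu=Q^\top(QQ^\top)^{-1}\ba$. The formula for the mean of an inverse Wishart matrix gives $\E\|\bu\|^2=q/(d-q-2)$. The network sees its input only through $W^1_1\x=Q(\x'+x_1\bu)$. The density above has finite Fisher information, so the laws of $\x'+\bu$ and $\x'-\bu$ are at total variation distance $O(\|\bu\|)$. Hence the expected error is at least $\frac12-O(\sqrt{q/d})$, however the matrices $W^k_2$ are trained.
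\end{example}

\section{Generalization: From Theorem \ref{thm:margin} to Theorem \ref{thm:main}}\label{sec:gen}

Sum \eqref{eq:descent} over $k$ and use $\ell_S(\hat\f^0)=n\ell(0)\le\frac54n$. This shows that the vector of all trained weights, which has fewer than $Dnq$ coordinates, lies in the Euclidean ball of radius $R=\sqrt{D+3n/\epsilon_\opt}$.

Condition on the untrained weights, which are independent of $S$, and put
\[
\Omega=\Big(\sum_k\|W^k_1\|_F^2\Big)^{1/2},\qquad \Lambda=1+C_\sigma R\,\Omega\sqrt w+C_\sigma\sqrt q.
\]
Take two weight vectors in the ball at distance at most $\eta$. Let $\Delta_k$ be the supremum, over inputs and locations, of the distance between the two resulting values of $\Gamma^k_g$, and let $\Delta_0=0$. The definition of the network gives
\[
\Delta_k\le\left(1+C_\sigma R\,\Omega\sqrt w\right)\Delta_{k-1}+C_\sigma\sqrt q\,\eta,
\]
so $\Delta_k\le\Lambda^k\eta$. For $\eta=\Lambda^{-D}/10$, the margins of the two networks therefore differ by at most $\frac1{10}$ on every input. Fix an $\eta$-net $\cc$ of the ball. By the usual volume bound we can take $|\cc|\le(3R/\eta)^{Dnq}$.

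Say that a network is \emph{confident} on $\vec\x$ if all its margins on $\vec\x$ exceed $\frac18$. Let $\epsilon=\ln(m|\cc|)/m$. Except with probability $|\cc|e^{-\epsilon m}=1/m$ over $S$, every network in $\cc$ that is confident on all of $S$ is confident on $\vec\x\sim\cd$ with probability at least $1-\epsilon$.

Suppose that this event and the event of Theorem \ref{thm:margin} both occur. The point of $\cc$ nearest to the trained weights is confident on $S$, since $\frac14-\frac1{10}>\frac18$. Wherever it is confident, the trained network has positive margins, since $\frac18>\frac1{10}$. Hence $\Err_\cd(\hat\f)\le\epsilon$. Taking expectations over the sample and the weights,
\[
\E\,\Err_\cd(\hat\f)\le\frac2m+\E\,\epsilon\le\frac{2+\ln m+Dnq\left(\ln(30R)+D\,\E\ln\Lambda\right)}{m}.
\]
Now $\E\ln\Lambda\le\ln\E\Lambda$, $\E\,\Omega\le\sqrt{Dq}$ and $m\le1/\epsilon_\opt$. This proves \eqref{eq:error}.\qed

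\section{Polynomials From Random Neurons and Proof of Lemma \ref{lem:neurons}}\label{sec:neurons}

Using Fact \ref{fact:hermite}, fix $s\ge\max(K,3)$ such that the function
\[
\kappa(\rho)=\rho^{-s}\,\E[H_s(X)\sigma(\rho X)]
\]
satisfies $\kappa(1)\ne0$. Since $\sigma$ is Lipschitz, $\kappa$ is Lipschitz on $[\frac12,1]$. So we can fix $0<c\le1$ with
\begin{equation}\label{eq:kappa}
\left|\frac{\kappa(\rho)}{\kappa(1)}-1\right|\le\frac{1-\rho}{3c}\qquad\text{for }\tfrac12\le\rho\le1.
\end{equation}

\begin{lemma}\label{lem:shift}
Let $P$ be a homogeneous polynomial of degree $s$ on $\reals^{\nu+1}$, and let $\vomega\sim\cn(0,I_{\nu+1})$. There is a polynomial $H_P$ such that $\E H_P(\vomega)^2\le s!\,\|P\|_\coef^2$ and
\[
\E\left[H_P(\vomega)\,\sigma(\inner{\vomega,\bu})\right]=\kappa(\|\bu\|)\,P(\bu)\qquad\text{for all }\bu\ne0.
\]
\end{lemma}

\begin{proof}
Let $\Phi_\vtheta(\vomega)=e^{\inner{\vtheta,\vomega}-\|\vtheta\|^2/2}$ be the density of $\cn(\vtheta,I)$ with respect to $\cn(0,I)$, and define $H_P=P(\partial_\vtheta)\Phi_\vtheta\big|_{\vtheta=0}$. For bounded $\vtheta$, each derivative of $\Phi_\vtheta$ grows at most exponentially in $\|\vomega\|$, so we may differentiate under the expectations below. With $\rho=\|\bu\|$,
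\[
\E\left[\Phi_\vtheta(\vomega)\sigma(\inner{\vomega,\bu})\right]=\E\,\sigma(\inner{\vomega+\vtheta,\bu})=F(\inner{\vtheta,\bu/\rho}),
\]
where $F(t)=\E\,\sigma(\rho(X+t))=\E[e^{tX-t^2/2}\sigma(\rho X)]$. Apply $P(\partial_\vtheta)$ at $\vtheta=0$. The left side becomes $\E[H_P(\vomega)\sigma(\inner{\vomega,\bu})]$. By the chain rule and homogeneity, the right side becomes $P(\bu/\rho)F^{(s)}(0)=\kappa(\rho)P(\bu)$.

For the second moment, start from $\E[\Phi_\vtheta\Phi_{\vtheta'}]=e^{\inner{\vtheta,\vtheta'}}$. Applying $P(\partial_{\vtheta'})$ at $0$ gives $\E[\Phi_\vtheta H_P]=P(\vtheta)$. Applying $P(\partial_\vtheta)$ at $0$ then gives $\E H_P^2=\sum_\alpha\alpha!\,P_\alpha^2\le s!\,\|P\|_\coef^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:neurons}]
Let $\tau=\sqrt{c\gamma/\nu}$ and $\bu_\z=(\tau\z|\beta)$. Neuron $i$ computes $\sigma(\inner{\vomega_i,\bu_\z})$, where the vectors $\vomega_i=(W_{i\cdot}/\tau\,|\,b_i/\beta)$ are independent standard Gaussians. For $\z\in Z$ we have $\frac12\le1-c\gamma\le\|\bu_\z\|\le1$. We make three errors of size $\gamma/3$ each.

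\emph{Representation.} The polynomial
\[
P(\x|x_0)=\sum_\alpha p_\alpha\,(\x/\tau)^\alpha(x_0/\beta)^{s-|\alpha|}
\]
is homogeneous of degree $s$, and $P(\bu_\z)=p(\z)$. Let $h=H_P/\kappa(1)$. By Lemma \ref{lem:shift}, inequality \eqref{eq:kappa} and $|p(\z)|\le1$,
\[
\left|\E[h(\vomega)\sigma(\inner{\vomega,\bu_\z})]-p(\z)\right|\le\gamma/3\qquad\text{for }\z\in Z.
\]
Since $\tau\le1$ and $\beta^2\ge\frac12$, we have $\|P\|_\coef^2\le2^s\tau^{-2J}A^2$. Hence
\[
\E(C_\sigma h)^2\le V:=C_0A^2(\nu/\gamma)^J,\qquad\text{where } C_0=\frac{C_\sigma^2\,s!\,(2/c)^s}{\kappa(1)^2}.
\]
We take $C=30C_0$, so the assumption on the width reads $q\ge30V\gamma^{-2}\ln(4|Z|/\delta)$.

\emph{Truncation.} Let $U=3V/\gamma$ and $\bar h=h\cdot1[C_\sigma|h|\le U]$. Replacing $h$ by $\bar h$ changes $\E[h(\vomega)\sigma(\inner{\vomega,\bu_\z})]$ by at most
\[
\E\big[C_\sigma|h|\cdot1[C_\sigma|h|>U]\big]\le V/U=\gamma/3.
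\]

\emph{Sampling.} Set $v_i=\bar h(\vomega_i)/q$. Consider the $|Z|+1$ random variables
\[
\bar h(\vomega)\sigma(\inner{\vomega,\bu_\z})\quad(\z\in Z)\qquad\text{and}\qquad \bar h(\vomega)^2/U.
\]
Each is at most $C_\sigma|\bar h|$ in absolute value, so it is bounded by $U$ and has second moment at most $V$. By Fact \ref{fact:bernstein}, except with probability
\[
2(|Z|+1)\exp\left(-\frac{q\gamma^2}{30V}\right)\le\delta,
\]
the average of each of them over $\vomega_1,\dots,\vomega_q$ is within $\gamma/3$ of its mean. The first $|Z|$ averages are the numbers $\inner{\bv,\sigma(W\z+\bb)}$, which are therefore within $\gamma$ of $p(\z)$. The last average is $q\|\bv\|^2/U$, and its mean is at most $V/U=\gamma/3$. Hence $\|\bv\|^2\le\frac{2\gamma U}{3q}=\frac{2V}q\le1$.
\end{proof}

\end{document}
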